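# Connectionist modal logic: A short proof that network ensembles compute modal programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectionist Modal Logic rests on a theorem of d'Avila Garcez, Lamb and Gabbay: the immediate consequence operator of any extended modal program is computed by an ensemble of feedforward neural networks. Such programs are finite and propositional, with a given accessibility relation and a fixed choice of witnesses for possibility. We give a short, self-contained proof of the theorem. The modal operator is one step of the program followed by one step of a Horn program, so conjunctions and disjunctions suffice to compute it, and a single estimate shows that semi-linear neurons compute both. The resulting ensemble has polynomial size and one single hidden layer network per world, and only related worlds communicate. Termination for well-behaved programs follows by induction.

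*Keywords:* Neural-symbolic integration; Modal logic programming; Immediate consequence operator; Artificial neural networks

## 1. Introduction

Neural-symbolic systems use logical knowledge to set up neural networks, which can then be trained on examples. For a logic program, the usual requirement is that the network should compute the program's immediate consequence operator. Hölldobler and Kalinke [8] (see also [7]) achieved this with the threshold neurons of McCulloch and Pitts [11], using a conjunction for each clause and a disjunction for each head. The C-ILP system of d'Avila Garcez and Zaverucha [5], which also draws on [14], does the same with differentiable neurons, so that backpropagation applies.

*Connectionist Modal Logic* (CML), due to d'Avila Garcez, Lamb and Gabbay [3,4], carries this approach over to modal programs by giving each possible world its own network. Its main result [4, Theorem 12] says that, for every extended modal program $\mathcal P$, some ensemble of feedforward networks computes the modal operator $MT_{\mathcal P}$. The proof assumes the correctness of C-ILP, adds three kinds of step neuron for the modalities, and checks case by case that they interact correctly with the existing neurons. We know of no later simplification. Related work has studied neural encodings in general [12], differentiable Kripke models [13], and the evaluation of modal formulas by graph neural networks [1,9].

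In this paper, we prove the theorem for the same class of finite propositional programs, without assuming any earlier result. The idea is to dispose of the modalities before building any network. We write the modal rules as a Horn program $\mathcal Q$ and observe that

$$MT_{\mathcal P}(I)=T_{\mathcal P}(I)\cup T_{\mathcal Q}(T_{\mathcal P}(I)),$$

where $T$ is the ordinary propositional operator. Modal rules and program clauses can then be translated in the same way, with the same weight. The theorem asserts that an ensemble exists, and the ensemble we construct differs from the one in [4].

Section 2 fixes the definitions. Section 3 gives the construction and proves its soundness and, for well-behaved programs, its termination. Section 4 compares the argument with other routes to the theorem, and Section 5 concludes.

## 2. Preliminaries

This section recalls the programs and networks of [4], in notation suited to our proof.

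### 2.1. Extended modal programs

Fix finite sets $\Omega$ of *worlds* and $\mathcal A$ of *atoms*. Let $B$ be the set of *labelled atoms* $\omega:A$, $\omega:\Box A$ and $\omega:\Diamond A$, for $\omega\in\Omega$ and $A\in\mathcal A$. An *interpretation* is a subset of $B$.

**Definition 1.** A *clause* has the form $L_1\wedge\dots\wedge L_k\to a$, where $k\ge0$, the *head* $a$ is in $B$, and each $L_i$ is either some $b\in B$ or its default negation ${\sim}b$. In an interpretation $I$, the literal $b$ is true iff $b\in I$, and ${\sim}b$ is true iff $b\notin I$. For a set $\mathcal S$ of clauses, $T_{\mathcal S}(I)$ is the set of heads of those clauses of $\mathcal S$ whose bodies are true in $I$.

**Definition 2.** An *extended modal program* is a finite set $\mathcal P$ of clauses, each involving only one world, together with a relation $\mathcal R\subseteq\Omega\times\Omega$. We call $\nu$ a *successor* of $\omega$ if $\mathcal R(\omega,\nu)$.

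As in [4], explicitly negated atoms, and modalities applied to negative literals, are assumed to have been removed by renaming. We write the world of a program clause only once, as in $\omega: r\to\Box q$.

For each atom $A$ and each world $\omega$ that has a successor, fix one successor $f_A(\omega)$ as the witness for $\Diamond A$. Everything below holds for every such choice. Say that $a$ is *fired* in $I$ if some clause of $\mathcal P$ has head $a$ and a body true in $I$; that is, if $a\in T_{\mathcal P}(I)$.

**Definition 3** (*Modal operator* [4, Definition 6]). The set $MT_{\mathcal P}(I)$ consists of:

- (a) every labelled atom fired in $I$;
- (b) every $f_A(\omega):A$ such that $\omega$ has a successor and $\omega:\Diamond A$ is fired in $I$;
- (c) every $\omega:\Diamond A$ such that $\nu:A$ is fired in $I$ for some successor $\nu$ of $\omega$;
- (d) every $\omega:\Box A$ such that $\nu:A$ is fired in $I$ for all successors $\nu$ of $\omega$;
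- (e) every $\nu:A$ such that $\omega:\Box A$ is fired in $I$ for some $\omega$ with successor $\nu$.

### 2.2. Artificial neural networks

An input neuron passes on the value it is given. Any other neuron, with incoming values $v_i$, weights $W_i$ and threshold $\theta$, has value $h(\sum_i W_iv_i-\theta)$. Here

$$h(u)=\frac{2}{1+e^{-\beta u}}-1$$

is the bipolar semi-linear function, for any fixed $\beta>0$. It is odd and increasing, with values in $(-1,1)$. In a *single hidden layer network*, connections run from the input layer to the hidden layer, and from the hidden layer to the output layer.

**Definition 4.** An *ensemble* consists of a single hidden layer network $\mathcal N_\omega$ for each world $\omega$, together with further connections called *links*. A link runs from the output layer of some $\mathcal N_\nu$ to the hidden layer of some $\mathcal N_\omega$, where $\mathcal R(\omega,\nu)$ or $\mathcal R(\nu,\omega)$. The whole graph, links included, must be acyclic.

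This is the architecture of [4], with acyclicity as an extra requirement. It ensures that the inputs determine the value of every neuron.

Given $A_{\min}\in(0,1)$, a value in $(A_{\min},1]$ *represents true*, and a value in $[-1,-A_{\min})$ *represents false*. Thus a change of sign represents negation. A family $(v_a)_{a\in B}$ *represents* $I$ if each $v_a$ represents the truth value of "$a\in I$".

**Definition 5.** An ensemble *computes* $F:2^B\to2^B$ if there are $A_{\min}\in(0,1)$ and, for each $a\in B$, an input neuron $x_a$ and an output neuron $y_a$ in the network of the world of $a$, such that $(y_a)$ represents $F(I)$ whenever $(x_a)$ represents $I$.

## 3. Connectionist modal logic with bridge clauses

We begin with an example of the one distinction that the construction has to respect.

**Example 6.** Let $\mathcal R=\{(\omega_1,\omega_3),(\omega_2,\omega_3)\}$, and let $\mathcal P$ consist of the fact $\omega_1:\Box A$ and the clause $\omega_2:\Diamond A\to C$. By (e), $\omega_3:A$ belongs to every $MT_{\mathcal P}(I)$. However, it is never fired. Hence (c) does not apply to it, and $\omega_2:\Diamond A$ belongs to no $MT_{\mathcal P}(I)$.

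A world should therefore tell its neighbours only what its own clauses fire. We shall keep this information in *relay* neurons.

### 3.1. Conjunctions and disjunctions

Given an integer $m\ge1$, put

$$A_{\min}=1-\frac1{2m},\qquad W=\frac2\beta\ln(4m),\qquad\text{so that}\qquad h(W/2)=1-\frac{2}{4m+1}>A_{\min}.\tag{1}$$

We use two kinds of neuron:

$$\mathrm{OR}(v_1,\dots,v_k)=h\Big(W\sum_i v_i+(k-1)W\Big),$$

$$\mathrm{AND}(v_1,\dots,v_k)=h\Big(W\sum_i v_i-(k-1)W\Big).$$

Their thresholds are those of C-ILP [5] with $A_{\min}$ replaced by $1$. It is well known that steep sigmoids simulate Boolean gates [5,10,14]. For these neurons, the verification takes a few lines.

**Lemma 7.** *If $0\le k\le m$ and $v_1,\dots,v_k$ represent truth values, then $\mathrm{OR}(v_1,\dots,v_k)$ represents their disjunction and $\mathrm{AND}(v_1,\dots,v_k)$ represents their conjunction.*

**Proof.** The value of OR is $h(W(s-1))$, where $s=\sum_i(1+v_i)$ is a sum of non-negative terms. If some $v_i$ represents true, then $s>1+A_{\min}\ge 3/2$, so the value exceeds $h(W/2)>A_{\min}$. Otherwise $s\le k/(2m)\le1/2$, so the value is at most $h(-W/2)<-A_{\min}$.

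Since $h$ is odd, $\mathrm{AND}(v_1,\dots,v_k)=-\mathrm{OR}(-v_1,\dots,-v_k)$, and De Morgan's law gives the second claim. ∎

The case $k=0$ is included: the empty disjunction is false and the empty conjunction is true.

### 3.2. Computing modalities with Horn clauses

The clauses below are the finite instances of the labelled deduction rules [2] on which CML is based. We borrow the word "bridge" from multi-context systems [6].

**Definition 8.** The *bridge program* $\mathcal Q$ has the following clauses, for every atom $A$ and world $\omega$.

| Case | Clause | Condition |
|---|---|---|
| (b) | $(\omega:\Diamond A)\to(f_A(\omega):A)$ | if $\omega$ has a successor |
| (c) | $(\nu:A)\to(\omega:\Diamond A)$ | for each successor $\nu$ of $\omega$ |
| (d) | $\bigwedge_{\nu\,:\,\mathcal R(\omega,\nu)}(\nu:A)\to(\omega:\Box A)$ | always |
| (e) | $(\omega:\Box A)\to(\nu:A)$ | for each successor $\nu$ of $\omega$ |

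Case (a) of Definition 3 yields $T_{\mathcal P}(I)$. Each other case yields exactly the heads of those clauses in its row whose body atoms are all fired, that is, whose bodies are true in $T_{\mathcal P}(I)$. Hence

$$MT_{\mathcal P}(I)=T_{\mathcal P}(I)\cup T_{\mathcal Q}(T_{\mathcal P}(I)).\tag{2}$$

The algorithm transcribes this identity. A clause that happens to lie in both $\mathcal P$ and $\mathcal Q$ is treated as two clauses.

**Bridge algorithm**

1. Let $m\ge1$ be the least integer bounding both the length of every body and the number of clauses with any given head, in $\mathcal P$ and $\mathcal Q$ together. Define $A_{\min}$ and $W$ by (1).
2. For each $a\in B$, give the network of its world an input neuron $x_a$ and two output layer neurons, $y_a$ and a *relay* $z_a$.
3. For each clause $c$ of $\mathcal P$ or $\mathcal Q$, give the network of its head a hidden neuron $n_c$, the AND of its body literals. If $c\in\mathcal P$, read $b$ as $x_b$ and ${\sim}b$ as $-x_b$ (using weight $-W$). If $c\in\mathcal Q$, read $b$ as $z_b$.
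4. Make $z_a$ the OR of the $n_c$ for the clauses of $\mathcal P$ with head $a$. Make $y_a$ the OR of the $n_c$ for the clauses of $\mathcal P$ or $\mathcal Q$ with head $a$.

**Example 9.** The program of [4, Example 11] has the clauses

$$\omega_1:r\to\Box q,\qquad\omega_1:\Diamond s\to r,\qquad\omega_2:s,\qquad\omega_3:q\to\Diamond p,$$

with $\mathcal R=\{(\omega_1,\omega_2),(\omega_1,\omega_3)\}$. Choose $f_A(\omega_1)=\omega_2$ for every $A$. No body has more than two literals, and the most frequent head, $\omega_2:s$, has three clauses. So $m=3$, $A_{\min}=5/6$ and, for $\beta=1$, $W=2\ln12$. Every weight is $W$, and every threshold is an integer multiple of $W$.

When all inputs are $-1$, the fact $\omega_2:s$ makes the relay $z_{\omega_2:s}$ true. This activates the hidden neuron of the bridge clause $(\omega_2:s)\to(\omega_1:\Diamond s)$, which makes $y_{\omega_1:\Diamond s}$ true.

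#### Soundness of the ensemble

We can now prove Theorem 12 of [4], with the architecture and size made explicit.

**Theorem 10.** *For every extended modal program $\mathcal P$ and every choice of witnesses, the Bridge Algorithm yields an ensemble of single hidden layer feedforward networks that computes $MT_{\mathcal P}$. All its non-input neurons are semi-linear, and it has $|\mathcal P|+O(|\mathcal A|(|\Omega|+|\mathcal R|))$ neurons.*

**Proof.** A clause of $\mathcal P$ involves only one world. So the only links run from relays to the neurons of bridge clauses, and these join related worlds. There are $3|B|+|\mathcal P|+|\mathcal Q|$ neurons, where $|B|=3|\mathcal A||\Omega|$ and $|\mathcal Q|\le2|\mathcal A|(|\Omega|+|\mathcal R|)$.

Let $(x_a)$ represent $I$. Each of the following four groups of neurons reads only inputs and earlier groups, so the graph is acyclic. Each neuron has at most $m$ arguments, so Lemma 7 applies to the groups in turn.

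1. For $c\in\mathcal P$, $n_c$ represents the truth value of the body of $c$ in $I$.
2. Hence $(z_a)$ represents $T_{\mathcal P}(I)$.
3. Hence, for $c\in\mathcal Q$, $n_c$ represents the truth value of the body of $c$ in $T_{\mathcal P}(I)$.
4. Hence $(y_a)$ represents $T_{\mathcal P}(I)\cup T_{\mathcal Q}(T_{\mathcal P}(I))$, which is $MT_{\mathcal P}(I)$ by (2). ∎

In [4], the operator is restricted to the (modal) atoms occurring in $\mathcal P$. For any base $B'\subseteq B$ containing the labelled atoms of $\mathcal P$, the restricted operator $I\mapsto MT_{\mathcal P}(I)\cap B'$ is computed by deleting $x_a$ and $y_a$ for $a\notin B'$. These neurons feed no others.

#### Termination of the iteration

Put $I_0=\emptyset$ and $I_{t+1}=MT_{\mathcal P}(I_t)$. The program is *well-behaved* if $I_{t+1}=I_t$ for some $t$.

To run the ensemble, set all inputs to $-1$ and, after each pass, copy every $y_a$ to $x_a$. The run *terminates* when a pass ends with $x_a$ and $y_a$ representing the same truth value for all $a$. The copied values may be rounded to $\pm1$, as in [4], or left unchanged. We recover Corollary 13 of [4].

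**Corollary 11.** *If $\mathcal P$ is well-behaved, the run terminates, and $(y_a)$ then represents the fixed point of $MT_{\mathcal P}$ reached from $\emptyset$.*

**Proof.** By Theorem 10 and induction, in pass $t+1$ the family $(x_a)$ represents $I_t$ and $(y_a)$ represents $I_{t+1}$. The run therefore stops at the first $t$ with $I_{t+1}=I_t$. ∎

## 4. Comparison with other proofs

Nothing in this section is needed for Theorem 10.

### 4.1. The original proof

The proof in [4] first builds the local networks and then attaches modal neurons to them. A modal neuron must override the local clauses when it is active, and leave them undisturbed otherwise. This is the purpose of its step activation and its separately calculated weight. In our construction, a bridge clause is one more argument of a disjunction, so there is no interaction to analyse.

| | Proof in [4] | Present proof |
|---|---|---|
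| Results assumed | Correctness of C-ILP [5] | None |
| Kinds of non-input neuron | Five: clause, output, $M$, $\vee$, $\wedge$ | Two, dual to each other |
| Their activations | Semi-linear and step | Semi-linear |
| Weights | $\pm W$, $1$ and a family $W^M$ | $\pm W$ |
| Conditions on modal neurons | Three threshold intervals; lower bounds on $W^M$ | No additional conditions |
| Verification | Seven subcases, and both directions | Identity (2) and Lemma 7 |

The cost is one relay per labelled atom and one hidden neuron per bridge clause. The Modalities Algorithm of [4] uses a single neuron in the roles of both $z_a$ and $y_a$, and its graph can contain cycles. We make no claim about that particular wiring.

The C-ILP theorem, as stated in [4, Theorem 9], is obtained along the way: it is steps 1 and 2 of our proof, for a single world.

### 4.2. Reduction to a single propositional program

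One might hope for a still shorter proof by finding a set of clauses $\mathcal S$ with $T_{\mathcal S}=MT_{\mathcal P}$ and translating it as in [5] or [8].

The natural candidate, $\mathcal P\cup\mathcal Q$, fails even to have the right fixed point. In Example 6 it derives $\omega_1:\Box A$, $\omega_3:A$, $\omega_2:\Diamond A$ and $\omega_2:C$ in turn, whereas no $I_t$ contains the last two.

A correct $\mathcal S$ can be read off a truth table, or obtained by substituting the bodies of $\mathcal P$ into $\mathcal Q$. However, no such method preserves polynomial size.

**Proposition 12.** *For each $d\ge1$ there is an extended modal program $\mathcal P$, with three atoms, $d+1$ worlds and $2d$ clauses, such that every set $\mathcal S$ of clauses over $B$ with $T_{\mathcal S}=MT_{\mathcal P}$ has at least $2^d$ members.*

**Proof.** Let $\omega$ have successors $\nu_1,\dots,\nu_d$, and take the clauses $\nu_j:p\to A$ and $\nu_j:q\to A$. Then $\omega:\Box A$ is in $MT_{\mathcal P}(I)$ iff $I$ contains $\nu_j:p$ or $\nu_j:q$ for every $j$. There are $2^d$ minimal such sets $I$.

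For each of them, $\mathcal S$ has a clause with head $\omega:\Box A$ and a body true in $I$. The set $J\subseteq I$ of positive literals of this body also makes it true, so $J=I$ by minimality. Distinct minimal sets therefore require distinct clauses. ∎

The relays avoid this growth by computing $T_{\mathcal P}(I)$ once and sharing it among the bridge clauses.

## 5. Conclusions and future work

The main theorem of CML follows from two elementary facts. The modal operator is built from two propositional consequence operators, and semi-linear neurons compute conjunctions and disjunctions. The resulting ensembles have one network per world, communicate along the accessibility relation, and are differentiable throughout.

The modalities enter the argument only through the bridge program. A natural next step is to look for identities like (2) for the temporal and intuitionistic relatives of CML, and so to shorten their soundness proofs in the same way.
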